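\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\A}{\bs{A}}
\newcommand{\C}{\bs{C}}
\newcommand{\D}{\bs{D}}
\newcommand{\W}{\bs{W}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\w}{\bs{w}}
\newcommand{\q}{\bs{q}}
\newcommand{\e}{\bs{e}}
\newcommand{\uu}{\bs{u}}
\newcommand{\vv}{\bs{v}}
\newcommand{\0}{\bs{0}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Polynomial-Time Exact Recovery of Generic Sparse Signals from High-Precision Measurements, for Every Integer Sensing Matrix That Identifies Them}
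\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $K$-sparse signal $\x\in\RR^n$ with Gaussian nonzero entries is determined by $K+1$ generic linear measurements $\y=\A\x$. For the usual random matrices, however, the known efficient decoders, including orthogonal matching pursuit, use on the order of $K\ln(n/K)$ measurements or more. We show that this gap closes when $\A$ has integer entries and $\y$ is known to high precision. Let $B$ bound the Euclidean norm of any $K+1$ entries of a column of $\A$. If the nonzero entries of $\x$ are independent Gaussian variables and each measurement is known to $O(K^2\log(2B)+\log(1/\zeta))$ bits, then with probability at least $1-\zeta$ a lattice reduction algorithm finds the support of a sparsest solution in polynomial time. This holds for every integer matrix. For random $\pm1$ matrices, $\max\{K+1,(1+o(1))\log_2n\}$ measurements therefore suffice, and this number is optimal. For complex Gaussian entries and prime $n$, any $K+1$ Fourier coefficients, known to polynomially many bits, suffice.

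The relevant property of $\x$ is the least height $h(\x)$ of an integer relation among its nonzero entries. For integer signals, each $0<\epsilon<1$ and every large fixed $B$, the problem is solvable in polynomial time when $h(\x)\geq B^{(1+\epsilon)K}$, and is NP-hard when only $h(\x)\geq B^{(1-\epsilon)K}$ is assumed. Finally, for $K\geq3$, Gaussian sparse signals are recovered up to sign in polynomial time from the high-precision magnitudes of $K+O(\log n)$ random $\pm1$ measurements. The results do not cover unrounded Gaussian matrices or a fixed signal-to-noise ratio.
\end{abstract}

\section{Introduction}

The basic task of compressed sensing is to find a signal $\x\in\RR^n$ with at most $K$ nonzero entries, given a sensing matrix $\A\in\RR^{m\times n}$ and the measurements
\begin{equation}\label{e:model}
\y=\A\x.
\end{equation}
Computing a sparsest solution of a linear system is NP-hard \cite{Nat95}. The standard substitutes are basis pursuit \cite{CanRT06} and greedy methods such as orthogonal matching pursuit (OMP). With a random matrix, they succeed when $m$ is of order $K\ln(n/K)$ or $K\ln n$ \cite{DonT09,TroG07,FleR12}.

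Wen, Zhang and Yu \cite{WenZY20} asked how far this number falls when something is known about the nonzero entries. One of their main examples, which comes from activity detection, is a signal with independent Gaussian nonzero entries. They measure the disparity of the entries by the ratio of the $\ell_1$ and $\ell_2$ norms. For Gaussian $\A$ and $K=O(\sqrt{\ln n})$, they find that OMP recovers such signals from about $1.9K\ln n$ measurements, and they expect a smaller number to be enough.

The limit of any such improvement is $m=K+1$, which exhaustive search attains \cite{WuV12}. Efficient methods stay well above this limit even when $K$ is proportional to $n$. For Gaussian nonzero entries, $K\approx\rho n$ and a matrix with independent and identically distributed (i.i.d.) entries, Bayes-optimal approximate message passing (AMP) needs $m/n$ to exceed a threshold strictly larger than $\rho$. The range between the two is called the hard phase, because no efficient algorithm has been known there \cite{KrzMSSZ12,BarKMMZ19}.

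This paper shows that the Gaussian prior allows the limit to be reached in polynomial time, under two assumptions on the measurements. The first is that $\A$ has integer entries. After scaling, this covers $\pm1$ matrices, partial Hadamard matrices, and any matrix that is specified with finitely many digits. Throughout, $B$ is a positive integer such that
\begin{equation}\label{e:B}
\|\A_{\cJ,j}\|_2\leq B\quad\text{for all $j$ and all $|\cJ|\leq K+1$}.
\end{equation}
For a $\pm1$ matrix we take $B=\lceil\sqrt{K+1}\,\rceil$. The second assumption is that $\y$ is known accurately. The decoder receives a small rational step $\eta>0$ and a vector $\z\in\ZZ^m$ with
\begin{equation}\label{e:z}
\|\eta\z-\y\|_\infty\leq\eta.
\end{equation}
In the noise-free model \eqref{e:model}, one obtains $\z$ by rounding $\y/\eta$. Arbitrary noise of size at most $\eta/2$ per entry may be added before the rounding.

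We use an arithmetic measure of disparity in place of a ratio of norms.

\begin{definition}\label{d:psi}
Let $\x\neq\0$ have support $\Omega$. For an integer $t\geq1$, let
\[
\psi_{\x}(t)=\min\{|\q^\top\x_\Omega|:\ \q\in\ZZ^{\Omega},\ 0<\|\q\|_\infty\leq t\}.
\]
The \emph{relation height} $h(\x)$ is the least $t$ with $\psi_{\x}(t)=0$, and $h(\x)=\infty$ if there is no such $t$.
\end{definition}

A flat signal with two or more nonzero entries has $h(\x)=1$, whereas a Gaussian one has $h(\x)=\infty$ almost surely. To see why this matters, let $\w$ be an integer vector with $\w^\top\y=0$. Then $\A_\Omega^\top\w$ is an integer vector orthogonal to $\x_\Omega$, so it vanishes when $h(\x)=\infty$. The integer relations among the entries of the single vector $\y$ thus reveal the whole span of the active columns. Algorithm~\ref{a:main} finds these relations by Lenstra--Lenstra--Lov\'asz (LLL) reduction \cite{LenLL82}, and then tests which columns lie in the span.

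\begin{algorithm}[t]
\caption{Recovery by Integer Relations}\label{a:main}
Input: $\A$, $\z$, $\eta$, $K$ and $B$.\\
Initialize: $\cI=\emptyset$, and $\W$ with $m$ columns and no rows.
\begin{algorithmic}[1]
\FOR{$i=1,\ldots,m$}
\STATE $\cJ=\cI\cup\{i\}$.
\STATE Let $\vv=(\w,\w^\top\z_{\cJ})$ be the first vector of an LLL-reduced basis of the lattice $\{(\uu,\uu^\top\z_{\cJ}):\uu\in\ZZ^{\cJ}\}$.
\STATE If $\|\vv\|_2^2\leq(K+2)2^KB^{2K}$, pad $\w$ with zeros and append it to $\W$ as a row. Otherwise set $\cI=\cJ$.
\ENDFOR
\STATE Among the columns with $\W\A_j=\0$, choose a maximal linearly independent family, with index set $\cS$.
\end{algorithmic}
Output: $\cS$, and $\hat{\x}$ supported on $\cS$ with $\hat{\x}_{\cS}=\eta\A_{\cI,\cS}^{-1}\z_{\cI}$. Report failure if the inverse does not exist.
\end{algorithm}

Our contributions, all under \eqref{e:z} with a suitably small $\eta$, are the following.
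\begin{enumerate}
\item We give a condition on $\psi_{\x}$ under which Algorithm~\ref{a:main} finds a sparsest solution for every integer matrix satisfying \eqref{e:B} (Theorem~\ref{t:main}). Gaussian signals meet the condition with probability $1-\zeta$ at a precision of $O(K^2\log(2B)+\log(1/\zeta))$ bits (Corollary~\ref{c:gauss}).
\item For Gaussian signals and random $\pm1$ matrices, we show that $\max\{K+1,(1+o(1))\log_2n\}$ measurements are sufficient in polynomial time and necessary for uniqueness (Theorem~\ref{t:number}). For these matrices the noise-free problem therefore has no hard phase. We also obtain $m=K+1$ for finely rounded Gaussian matrices and, with complex Gaussian signals and more precision, for arbitrary rows of a Fourier matrix of prime order (Corollaries~\ref{c:round} and~\ref{c:fourier}).
\item We show that the condition on the signal is sharp. For integer signals and large fixed $B$, the problem passes from NP-hard to polynomial at $\log h(\x)\approx K\log B$ (Theorem~\ref{t:hard} and Corollary~\ref{c:threshold}). We also show that, as a function of $K$ alone, the precision is optimal for $\pm1$ matrices up to a factor $O(\log K)$ (Theorem~\ref{t:bits}).
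\item When the signs of the measurements are lost and $K\geq3$, we recover the signals of item 1) up to sign from $K+O(\log n)$ random $\pm1$ or rounded Gaussian measurements (Theorem~\ref{t:phase}).
\end{enumerate}

Several methods approach the limit by designing the matrix. They include spatial coupling \cite{KrzMSSZ12,DonJM13}, algebraic list decoding \cite{ParH08}, and verification decoding on sparse graphs \cite{ZhaP12}, which also exploits the continuity of the nonzero entries. Here the matrix is given and may be arbitrary.

The closest work on sparse regression is that of Gamarnik and Zadik \cite{GamZ18} and of Gamarnik, K{\i}z{\i}lda\u{g} and Zadik \cite{GamKZ21}. They use lattice reduction and integer relations to recover, from as little as one accurate measurement, a signal whose entries are rationals of bounded height or belong to a known finite set. In our setting the entries are unknown real numbers, and the discreteness lies in the matrix. Lattice reduction also solves noise-free phase retrieval from about $n$ or more Gaussian measurements, without using sparsity \cite{AndHSS17,SonZB21}. For sparse phase retrieval with the standard i.i.d. ensembles, the efficient methods we know of use $K^2$ measurements, up to logarithmic factors, on Gaussian signals with $K^2\ll n$ \cite{LiV13,CaiLM16}. There is evidence that this is unavoidable in the presence of noise \cite{BreB20}.

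The ingredients of Algorithm~\ref{a:main} are classical. Integer relations are computed by lattice reduction in \cite{LenLL82,HasJLS89}. Recovering the span of hidden integer vectors from one combination of them is the idea of the orthogonal lattice attack of Nguyen and Stern \cite{NguS99}, who work modulo a large integer. The final subspace test is the one Feng and Bresler \cite{FenB96} use when $K$ independent measurement vectors are available. What is new here is their use to solve the sparsest solution problem from one measurement vector, the guarantee that is uniform over matrices, the matching hardness result, and the parity argument for lost signs.

Section~\ref{s:main} states the results, Section~\ref{s:proof} proves the theorems, and Section~\ref{s:con} lists open problems. The remaining proofs are in the appendices.

\emph{Notation}: $\Omega$ is the support of $\x$, which we assume nonempty. $\A_j$ is the $j$-th column of $\A$, $\A_{\cS}$ consists of the columns indexed by $\cS$, and $\A_{\cI,\cS}$ consists of the rows of $\A_{\cS}$ indexed by $\cI$. The column space of $\C$ is $\col(\C)$, and $\e_i$ is a coordinate vector. A \emph{Bernoulli matrix} has independent entries that are uniform on $\{-1,1\}$. Running times count bit operations.

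\section{Main Results}\label{s:main}

\subsection{Probability of exact recovery}

We begin with a deterministic guarantee. Define
\begin{equation}\label{e:Q}
Q=(K+2)\,2^{\lceil K/2\rceil}B^{K+1}.
\end{equation}

\begin{theorem}\label{t:main}
Let $\A\in\ZZ^{m\times n}$ satisfy \eqref{e:B}, let $\x$ be $K$-sparse, and let $\y$ and $\z$ satisfy \eqref{e:model} and \eqref{e:z}. Suppose that
\begin{equation}\label{e:cond}
\psi_{\x}(Q)>Q\eta.
\end{equation}
Then the set $\cS$ returned by Algorithm~\ref{a:main} is the support of a sparsest solution $\x^*$ of $\A\x^*=\y$, and
\[
\x^*_{\cS}=\A_{\cI,\cS}^{-1}\y_{\cI},\qquad\|\hat{\x}-\x^*\|_\infty\leq Q\eta.
\]
We have $\cS=\Omega$ and $\x^*=\x$ if $\x$ is the unique sparsest solution, and also if
\begin{equation}\label{e:rank}
\A_{\Omega\cup\{j\}}\text{ has full column rank for every }j.
\end{equation}
The running time is polynomial in $m$, $n$, $K$, $\log B$ and the bit lengths of $\z$ and $\eta$.
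\end{theorem}

\begin{IEEEproof}
See Section~\ref{ss:pmain}.
\end{IEEEproof}

\begin{remark}
Condition \eqref{e:cond} involves the matrix only through $B$. No incoherence, restricted isometry or randomness is needed, and $\A$ may depend on $\x$. The algorithm needs only an upper bound $K$ on the sparsity. Its output $\cS$ is exact, so exact data give the exact signal by one linear solve.
\end{remark}

We call $\x$ a \emph{$K$-sparse Gaussian signal} if it has a fixed support $\Omega$ with $|\Omega|\leq K$ and independent entries $x_j\sim\mathcal N(\mu_j,\sigma^2)$, $j\in\Omega$. The means $\mu_j$ are arbitrary and need not be known.

\begin{lemma}\label{l:gauss}
For a $K$-sparse Gaussian signal and any $s>0$,
\[
\PP(\psi_{\x}(Q)\leq s)\leq(3Q)^Ks/\sigma.
\]
The same bound holds for any independent nonzero entries whose densities are at most $1/(2\sigma)$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{a:gauss}.
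\end{IEEEproof}

Taking $s=Q\eta$ gives the following corollary.

\begin{corollary}\label{c:gauss}
Let $\x$ be a $K$-sparse Gaussian signal, let $0<\zeta<1$, and let
\begin{equation}\label{e:eta}
\eta\leq\zeta\sigma(3Q)^{-K-1}.
\end{equation}
With probability at least $1-\zeta$, the conclusions of Theorem~\ref{t:main} hold simultaneously for all integer matrices satisfying \eqref{e:B}.
\end{corollary}

\begin{remark}
We refer to $\log_2(\sigma/\eta)$ as the precision. Condition \eqref{e:eta} asks for $O(K^2\log(2B)+\log(1/\zeta))$ bits, independently of $m$ and $n$. For fixed $\zeta$ and $K^2\log(2B)=O(\log n)$, the tolerated noise is inverse polynomial in $n$.

Since the means are arbitrary, Corollary~\ref{c:gauss} is also a smoothed complexity bound in the spirit of \cite{SpiT04}. Any instance with an integer matrix becomes easy after a Gaussian perturbation of the nonzero entries of the signal. The matrix and the support are not perturbed, and the cost is polynomial in $\log(1/\sigma)$.
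\end{remark}

\subsection{Necessary number of measurements}

Define the event
\[
\mathbb S=\{\text{Algorithm~\ref{a:main} returns }\cS=\Omega\text{ and }\|\hat{\x}-\x\|_\infty\leq Q\eta\}.
\]

\begin{theorem}\label{t:number}
Let $\x$ be a $K$-sparse Gaussian signal. Let $\A$ be independent of $\x$, have i.i.d. integer entries and satisfy \eqref{e:B}. Assume \eqref{e:z} and \eqref{e:eta}, and fix $0<\epsilon<1$.
\begin{enumerate}
\item If an entry of $\A$ takes each value with probability at most $\theta$, then
\[
\PP(\mathbb S)\geq1-\zeta-n\theta^{m-K}.
\]
\item If $\A$ is a Bernoulli matrix and
\[
m\geq\max\{K+1,(1+\epsilon)\log_2n\},
\]
then $\PP(\mathbb S)\geq1-\zeta-o(1)$ as $n\to\infty$.
\item If $\A$ is a Bernoulli matrix, $|\Omega|=K<n$ and
\[
m\leq\max\{K,(1-\epsilon)\log_2n\},
\]
then with probability $1-o(1)$ as $n\to\infty$ the system has a $K$-sparse solution other than $\x$.
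\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Section~\ref{ss:pnumber}.
\end{IEEEproof}

\begin{remark}
Let the entries of $\x$ be i.i.d., equal to zero with probability $1-\rho$ and standard Gaussian otherwise. Let $\A$ be a Bernoulli matrix with $m/n\to\delta>\rho$. Then $|\Omega|\leq m-1$ with probability tending to one. Conditioning on $\Omega$, we may apply part 2) with $K=m-1$ and $\zeta=1/n$. Recovery thus succeeds in polynomial time at a precision of $O(n^2\log n)$ bits for every $\delta>\rho$. This includes the whole range in which AMP fails.
\end{remark}

For an integer $b\geq1$, a \emph{rounded Gaussian matrix} has i.i.d. entries
\begin{equation}\label{e:round}
\operatorname{sign}(g)\big(2\lfloor2^b\min\{|g|,b\}\rfloor+1\big),\qquad g\sim\mathcal N(0,1).
\end{equation}
Up to the scale factor $2^{b+1}$, this is a clipped Gaussian variable quantized with step $2^{-b}$. Each value has probability at most $\max\{2^{-b}/\sqrt{2\pi},\,e^{-b^2/2}/2\}\leq2^{-b}$. Part 1) therefore gives the next result.

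\begin{corollary}\label{c:round}
If the matrix in Theorem~\ref{t:number} is a rounded Gaussian matrix with $b\geq\log_2(n/\zeta)$, then $m=K+1$ measurements give $\PP(\mathbb S)\geq1-2\zeta$.
\end{corollary}

The measurements in Corollary~\ref{c:round} must be taken with the rounded matrix. Rounding a real matrix afterwards creates an error far larger than \eqref{e:eta} allows.

Fourier matrices are not integer matrices, but they reduce to that case.

\begin{corollary}\label{c:fourier}
Let $n$ be prime, let $\omega=e^{2\pi\sqrt{-1}/n}$, and let $A_{ij}=\omega^{f_ij}$, where $f_1,\ldots,f_m$ are any $m\geq K+1$ distinct residues modulo $n$. Let $\x\in\mathbb C^n$ have a fixed support of size at most $K$, on which all real and imaginary parts are independent $\mathcal N(0,1)$ variables. There is an $\eta$ with
\[
\log_2(1/\eta)=O(K^2n^2\log n+\log(1/\zeta))
\]
such that, given each $y_i$ to within $\eta$, a polynomial-time algorithm finds $\Omega$ with probability at least $1-\zeta$.
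\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{a:fourier}.
\end{IEEEproof}

\subsection{Sharpness of the assumptions}

For exact data, Theorem~\ref{t:main} applies as soon as $h(\x)>Q$. The next theorem shows that a relation height of roughly this size is needed.

\begin{theorem}\label{t:hard}
Fix an integer $B\geq3$ and $0<\epsilon<1$. Consider inputs $(\A,\y,K)$ in which $\A$ is an integer matrix with $K+1$ rows satisfying \eqref{e:B}, and $\y=\A\x$ for some $K$-sparse $\x\in\ZZ^n$ with
\[
h(\x)\geq(B-1)^{(1-\epsilon)K}.
\]
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a $K$-sparse solution for all such inputs.
\end{theorem}

\begin{IEEEproof}
See Section~\ref{ss:phard}.
\end{IEEEproof}

\begin{corollary}\label{c:threshold}
For each $0<\epsilon<1$ there is a $B_0$ such that the following holds for every fixed integer $B\geq B_0$. Let $\A$ range over the integer matrices satisfying \eqref{e:B}, and let $\y=\A\x$ with $\x\in\ZZ^n$ $K$-sparse. A sparsest solution can be found in polynomial time under the promise $h(\x)\geq B^{(1+\epsilon)K}$. Finding one is NP-hard under the promise $h(\x)\geq B^{(1-\epsilon)K}$.
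\end{corollary}

\begin{IEEEproof}
Choose $B_0\geq3$ so that $(B-1)^{1-\epsilon/2}\geq B^{1-\epsilon}$ and $B^{\epsilon}\geq2$ for all $B\geq B_0$. Hardness follows from Theorem~\ref{t:hard} with $\epsilon/2$ in place of $\epsilon$.

For the other claim, note that $Q\leq2(K+2)B^{(1+\epsilon/2)K+1}$. This is less than $B^{(1+\epsilon)K}$ once $K$ exceeds a constant. Since $\x$ is an integer vector, we then have $\psi_{\x}(Q)\geq1$, and Theorem~\ref{t:main} applies with $\eta=1/(Q+1)$ and $\z=\y/\eta$. For bounded $K$, exhaustive search takes polynomial time.
\end{IEEEproof}

We next bound the precision from below. Let $p_m$ be the probability that an $m\times m$ Bernoulli matrix is singular. Tikhomirov \cite{Tik20} proved that
\begin{equation}\label{e:tik}
p_m=(1/2+o(1))^m\quad\text{as }m\to\infty.
\end{equation}

\begin{theorem}\label{t:bits}
Let $\A$ be a Bernoulli matrix with $m\geq K$. Independently, let $\Omega$ be a uniformly random set of $K$ indices and let $\x_\Omega\sim\mathcal N(\0,\bs I)$. Let $\z$ be the integer vector nearest to $\y/\eta$, where $0<\eta\leq1$. Then every estimate $\hat\Omega$ computed from $(\A,\z)$, in any amount of time, satisfies
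\[
\PP(\hat\Omega=\Omega)\leq e^{-K/50}+p_m+(4K)^m\eta^{K-m}\binom nK^{-1}.
\]
\end{theorem}

\begin{IEEEproof}
See Section~\ref{ss:pbits}.
\end{IEEEproof}

\begin{remark}
For $m=K+1$ and large $K$, success with probability $1/2$ requires at least
\[
K\log_2(n/K)-(K+1)\log_2(4K)-2
\]
bits. When $n=\lceil2^{K/2}\rceil$, this is $(1/2-o(1))K^2$, while Theorem~\ref{t:number} succeeds with $O(K^2\log K)$ bits. A precision of order $K^2$ is thus unavoidable in a result of this generality. When $n$ is polynomial in $K$, or $m-K$ is large, the lower bound is much smaller than what Algorithm~\ref{a:main} uses.
\end{remark}

\subsection{Measurements without signs}

In real sparse phase retrieval, \eqref{e:model} is replaced by
\begin{equation}\label{e:abs}
y_i=|(\A\x)_i|,\qquad1\leq i\leq m.
\end{equation}
We assume that the entries of $\A$ are symmetrically distributed odd integers. Bernoulli matrices and the matrices \eqref{e:round} both have this form.

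\begin{theorem}\label{t:phase}
Let $\A$ satisfy \eqref{e:B} and have i.i.d. entries with a symmetric distribution on the odd integers. Let $\x$ be a fixed signal with exactly $K\geq3$ nonzero entries that satisfies \eqref{e:cond}, and let $\y$ and $\z$ satisfy \eqref{e:abs} and \eqref{e:z}. If $0<\zeta<1$ and
\[
m\geq K+8\log_2(n/\zeta),
\]
then with probability at least $1-\zeta$ a polynomial-time algorithm finds $\Omega$, the signs of $\A\x$ up to one global sign, and a vector within $Q\eta$ of $\x$ or $-\x$ in the maximum norm.
\end{theorem}

\begin{IEEEproof}
See Section~\ref{ss:pphase}.
\end{IEEEproof}

By Lemma~\ref{l:gauss}, the same conclusion holds with probability at least $1-2\zeta$ for a Gaussian signal that is independent of $\A$ and has $|\Omega|=K\geq3$, provided that $\eta$ satisfies \eqref{e:eta}.

\section{Proofs}\label{s:proof}

\subsection{Useful lemmas}

The first lemma says that dependent rows always satisfy a short integer relation.

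\begin{lemma}\label{l:cramer}
Let $\A$ be an integer matrix satisfying \eqref{e:B}, and let $|\cT|\leq K$. Suppose that the rows of $\A_{\cJ,\cT}$ are linearly dependent. Then there is a nonzero $\w\in\ZZ^{\cJ}$ with $\w^\top\A_{\cJ,\cT}=\0$ and $\|\w\|_2\leq B^K$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{a:cramer}.
\end{IEEEproof}

The second lemma analyzes lines 1--5 of Algorithm~\ref{a:main}. These lines use only $\z$, $K$ and $B$, a fact we need again for Theorem~\ref{t:phase}.

\begin{lemma}\label{l:span}
Under the assumptions of Theorem~\ref{t:main}, when the loop of Algorithm~\ref{a:main} ends, $\cI$ indexes a basis of the row space of $\A_\Omega$, and $\ker\W=\col(\A_\Omega)$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{a:span}.
\end{IEEEproof}

The third lemma is a standard observation, due to Odlyzko \cite{Odl88} in the $\pm1$ case.

\begin{lemma}\label{l:odl}
Let a random vector in $\RR^m$ have independent entries, each of which takes any given value with probability at most $\theta$. Then it lies in a fixed subspace of dimension $k$ with probability at most $\theta^{m-k}$.
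\end{lemma}

\begin{IEEEproof}
On the subspace, some $k$ coordinates determine the other $m-k$. Condition on those $k$ coordinates.
\end{IEEEproof}

The last lemma is used to recover lost signs.

\begin{lemma}\label{l:rigid}
Let $K\geq3$ and $m=K+\ell+\ell'$ with integers $\ell,\ell'\geq0$. Let $\C\in\RR^{m\times K}$ have i.i.d. symmetric entries that are never zero. With probability at least
\[
1-2^{-\ell}-\binom K2(3/4)^{\ell'},
\]
$\C$ has rank $K$, and every diagonal matrix that maps $\col(\C)$ into itself is a multiple of the identity.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{a:rigid}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{t:main}}\label{ss:pmain}

\begin{IEEEproof}
Let $V=\col(\A_\Omega)$ and $r=\dim V\leq K$. By Lemma~\ref{l:span}, the columns with $\W\A_j=\0$ are exactly those in $V$. They include the columns of $\A_\Omega$, so $\A_{\cS}$ is a basis of $V$ and $|\cS|=|\cI|=r$. Since $\cI$ indexes a row basis, restriction to the coordinates in $\cI$ is injective on $V$. Hence $\A_{\cI,\cS}$ is invertible. As $\y\in V$, the vector $\x^*$ supported in $\cS$ with $\x^*_{\cS}=\A_{\cI,\cS}^{-1}\y_{\cI}$ solves the system.

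We claim that no solution has fewer than $r$ nonzero entries. Suppose that $\y\in\col(\A_{\cT})$ with $|\cT|<r$. The $r$ rows of $\A_{\cI,\cT}$ are then dependent. Lemma~\ref{l:cramer} gives a nonzero $\w\in\ZZ^{\cI}$ with $\|\w\|_2\leq B^K$ and $\w^\top\y_{\cI}=0$. Put $\q=\A_{\cI,\Omega}^\top\w$. This integer vector is nonzero because the rows of $\A_{\cI,\Omega}$ are independent. By \eqref{e:B},
\[
\|\q\|_\infty\leq B^{K+1}\leq Q,\qquad\q^\top\x_\Omega=\w^\top\y_{\cI}=0,
\]
which contradicts \eqref{e:cond}. Thus $\x^*$ is a sparsest solution, and its support is all of $\cS$.

The determinant of $\A_{\cI,\cS}$ is a nonzero integer, and its cofactors are at most $B^{K-1}$ in absolute value by Hadamard's inequality. Therefore
\begin{equation}\label{e:err}
\|\hat{\x}-\x^*\|_\infty\leq KB^{K-1}\eta\leq Q\eta.
\end{equation}

If $\x$ is the unique sparsest solution, then $\x^*=\x$. If \eqref{e:rank} holds, the columns indexed by $\Omega$ are independent and no other column lies in $V$. Again $\cS=\Omega$ and $\x^*=\x$.

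The algorithm consists of $m$ LLL reductions of integer lattices and of linear algebra over the rationals. Both take polynomial time \cite{LenLL82,Sch86}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{t:number}}\label{ss:pnumber}

\begin{IEEEproof}
By Corollary~\ref{c:gauss}, for parts 1) and 2) it is enough to bound the probability that \eqref{e:rank} fails.

For part 1), we may assume $m>K$. If \eqref{e:rank} fails, then either a column in $\Omega$ lies in the span of the preceding columns in $\Omega$, or a column outside $\Omega$ lies in $\col(\A_\Omega)$. In each of these $n$ events, the column is independent of the subspace, which has dimension at most $K$. Lemma~\ref{l:odl} bounds their total probability by $n\theta^{m-K}$.

For part 2), the matrix $\A_{\Omega\cup\{j\}}$ has at most $K+1\leq m$ columns. Add independent columns to make it an $m\times m$ Bernoulli matrix. If the original columns are dependent, the square matrix is singular. Hence \eqref{e:rank} fails with probability at most $np_m\leq2^{m/(1+\epsilon)}p_m$, which tends to zero by \eqref{e:tik}.

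For part 3), suppose first that $m\leq K$, and take $j\notin\Omega$. There is a nonzero $\uu\in\ker\A$ supported in $\Omega\cup\{j\}$. Since $\A_j\neq\0$, we have $u_i\neq0$ for some $i\in\Omega$. Then $\x-(x_i/u_i)\uu$ is another $K$-sparse solution.

Suppose instead that $K<m\leq(1-\epsilon)\log_2n$, and fix $i\in\Omega$. With probability at least $1-\exp(-(n-K)2^{-m})=1-o(1)$, some column outside $\Omega$ equals $\A_i$. Moving $x_i$ to that column gives another $K$-sparse solution.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{t:hard}}\label{ss:phard}

\begin{IEEEproof}
We reduce from the NP-complete subset sum problem \cite{GarJ79}: given positive integers $a_1,\ldots,a_N$ and $t$, decide whether $\sum_{i\in U}a_i=t$ for some set $U$. The idea is to divide the $a_i$ by large coprime numbers, which destroys all short relations. A chain of small columns then multiplies these numbers back.

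\emph{Construction.} Let $L$ be the bit length of the instance, so that $N\leq L$ and $a_i\leq2^L$. We may assume that $L$ exceeds a constant depending on $\epsilon$. Put
\[
\beta=B-1,\qquad T=L^2,\qquad K=N+T.
\]
By the prime number theorem, there are distinct primes $k_1,\ldots,k_N$ in $[(1-\epsilon/2)T,T]$, and a sieve finds them in polynomial time. The integers
\[
r_i=\frac{\beta^{k_i}-1}{\beta-1}\geq\beta^{k_i-1}
\]
are pairwise coprime, because $\gcd(\beta^{k_i}-1,\beta^{k_j}-1)=\beta-1$ for $i\neq j$. Define
\begin{gather*}
P=\prod_ir_i,\qquad g_i=a_iP/r_i,\\
Y=BP\Big(t+\sum_ia_i\Big),\qquad M=KB^KY+1.
\end{gather*}
Let $\e_1,\ldots,\e_N,\bs f_0,\ldots,\bs f_T$ be the coordinate vectors of $\RR^{K+1}$. The $2N+T$ columns of $\A$ are
\begin{align*}
&\e_i\quad\text{and}\quad\bs d_i=\e_i+\bs f_{k_i}-\bs f_0,&&1\leq i\leq N,\\
&\bs c_l=\beta\bs f_{l-1}-\bs f_l,&&1\leq l\leq T.
\end{align*}
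All of them have norm at most $B$. The measurement vector is
\[
\y=\sum_ig_i\e_i+(\beta-1)tP\bs f_0+\sum_{l=1}^TM^l\bs c_l.
\]
These data can be computed in polynomial time. We use twice the following fact: if $\sum_{l=0}^T\kappa_lM^l=0$ with integers $|\kappa_l|<M$, then every $\kappa_l$ is zero.

\emph{A subset gives a signal of large relation height.} Suppose that $\sum_{i\in U}a_i=t$. Telescoping gives
\[
\bs d_i=\e_i+(\beta-1)r_i\bs f_0-\sum_{l=1}^{k_i}\beta^{k_i-l}\bs c_l.
\]
Give the coefficient $g_i$ to $\bs d_i$ if $i\in U$, and to $\e_i$ otherwise. Give the coefficient $M^l+\delta_l$ to $\bs c_l$, where
\[
\delta_l=\sum_{i\in U:\,k_i\geq l}g_i\beta^{k_i-l},\qquad0\leq\delta_l\leq tP.
\]
Since $\sum_{i\in U}g_ir_i=tP$, the resulting integer vector $\x$ satisfies $\A\x=\y$. It has exactly $K$ nonzero entries.

Consider a nontrivial relation
\[
\sum_iq_ig_i+\sum_lq'_l(M^l+\delta_l)=0
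\]
whose integer coefficients are at most $B^K$ in absolute value. Since $|\sum_iq_ig_i+\sum_lq'_l\delta_l|\leq KB^KY<M$, all $q'_l$ vanish. Hence $\sum_iq_ia_iP/r_i=0$. Reducing modulo $r_i$ shows that $r_i$ divides $q_ia_i$. Some $q_i$ is nonzero, and for it
\[
|q_i|\geq r_i/a_i\geq\beta^{(1-\epsilon/2)T-1-L}\geq\beta^{(1-\epsilon)K}.
\]
The last step holds for large $L$ because $K\leq T+L$ and $T=L^2$. As $B^K\geq\beta^{(1-\epsilon)K}$ as well, we obtain $h(\x)\geq\beta^{(1-\epsilon)K}$.

\emph{Any $K$-sparse solution gives a subset.} Suppose that $\y\in\col(\A_{\cT})$ with $|\cT|\leq K$. There are $K+1$ rows, so Lemma~\ref{l:cramer} gives a nonzero integer vector $\w$ with $\|\w\|_2\leq B^K$ and $\w^\top\A_{\cT}=\0$. Write $\lambda=\w^\top\bs f_0$ and $w_i=\w^\top\e_i$. Then
\[
0=\w^\top\y=\Big[\sum_ig_iw_i+(\beta-1)tP\lambda\Big]+\sum_{l=1}^TM^l\,\w^\top\bs c_l.
\]
The bracket and each $\w^\top\bs c_l$ are at most $B^KY<M$ in absolute value, so they all vanish. It follows that $\w^\top\bs f_l=\beta^l\lambda$ for every $l$.

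Since $g_i\neq0$, the set $\cT$ contains the column $\e_i$ or the column $\bs d_i$. Thus $w_i=0$ or $w_i=-(\beta-1)r_i\lambda$. In particular $\lambda\neq0$, since otherwise $\w=\0$. With $U=\{i:w_i\neq0\}$, the vanishing of the bracket reads $\sum_{i\in U}a_i=t$.

\emph{Conclusion.} Suppose that an algorithm as in the theorem exists. Run it on $(\A,\y,K)$ for its polynomial time bound, and accept if and only if it outputs a $K$-sparse solution. By the two preceding steps, this decides subset sum in polynomial time.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{t:bits}}\label{ss:pbits}

\begin{IEEEproof}
As in Section~\ref{ss:pnumber}, $\A_\Omega$ has rank less than $K$ with probability at most $p_m$. The function $\|\x_\Omega\|_1$ is $\sqrt K$-Lipschitz and has mean $K\sqrt{2/\pi}<0.8K$. Gaussian concentration gives $\PP(\|\x\|_1>K)\leq e^{-K/50}$.

Now fix $\A$ and any internal randomness of the decoder. If $\|\x\|_1\leq K$, then $|z_i|\leq K/\eta+1/2$ for all $i$, so $\z$ lies in a fixed set of at most $(4K/\eta)^m$ points.

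Given a support $\Omega$ for which $\A_\Omega$ has rank $K$, choose $K$ rows $\cI$ with $|\det\A_{\cI,\Omega}|\geq1$. The density of $\y_{\cI}$ is then at most one, so each value of $\z$ has conditional probability at most $\eta^K$. Each value of $\z$ is decoded to one support, whose prior probability is $\binom nK^{-1}$. Outside the two exceptional events, the probability of success is therefore at most $(4K/\eta)^m\eta^K\binom nK^{-1}$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{t:phase}}\label{ss:pphase}

\begin{IEEEproof}
Write $\y=\D\A\x$, where $\D$ is a diagonal sign matrix determined by $\A_\Omega$ and $\x$. The integer matrix $\D\A$ satisfies \eqref{e:B}. Lines 1--5 of Algorithm~\ref{a:main} do not use the matrix, so we can run them. By Lemma~\ref{l:span}, they return $\cI$ and $\W$ with
\[
\ker\W=V:=\col(\D\A_\Omega).
\]
We cannot test whether $\D\A_j\in V$, because $\D$ is unknown. We use instead the fact that signs disappear modulo $2$.

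\emph{Finding the support.} Compute a basis of the lattice $\Lambda=V^\perp\cap\ZZ^m$, which takes polynomial time \cite[Ch.~5]{Sch86}. Let $\W'$ have these basis vectors as rows. There are at least $m-K$ rows, and they are linearly independent modulo $2$. Indeed, if a nonempty sum of distinct rows were divisible by $2$, half of it would belong to $\Lambda$ without being an integer combination of the rows.

Let $\bs1$ be the all-ones vector, and give column $j$ the label
\[
\bs s_j=\W'\,\frac{\A_j-\bs1}{2}\bmod2.
\]
For $j,j'\in\Omega$, the vector $\D(\A_j-\A_{j'})/2$ is integral and lies in $V$. It is congruent to $(\A_j-\A_{j'})/2$ modulo $2$. Hence $\bs s_j=\bs s_{j'}$.

Now let $j\notin\Omega$ and $j'\neq j$. Changing the sign of an odd integer $a$ changes the parity of $(a-1)/2$. So $(\A_j-\bs1)/2\bmod2$ is uniform on $\{0,1\}^m$, and it is independent of $V$ and of the other columns. The event $\bs s_j=\bs s_{j'}$ does not depend on the chosen basis of $\Lambda$, and has probability at most $2^{-(m-K)}$. Thus, except with probability
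\begin{equation}\label{e:fail1}
\binom n22^{-(m-K)}\leq\frac{n^2}{2}\Big(\frac\zeta n\Big)^8\leq\frac\zeta6,
\end{equation}
$\Omega$ is exactly the set of indices whose label occurs more than once.

\emph{Finding the signs.} Solve the homogeneous linear system
\[
\W\diag(\bs d)\A_\Omega=\0
\]
for $\bs d\in\mathbb Q^m$. A vector $\bs d$ is a solution if and only if $\D\diag(\bs d)$ maps $\col(\A_\Omega)$ into itself. When the conclusion of Lemma~\ref{l:rigid} holds for $\C=\A_\Omega$, the solutions are therefore the multiples of the diagonal of $\D$. This determines $\D$ up to a global sign. The vector $\eta(\D\A)_{\cI,\Omega}^{-1}\z_{\cI}$ is then known up to the same sign, and it is within $Q\eta$ of $\x_\Omega$ as in \eqref{e:err}.

It remains to choose the parameters of Lemma~\ref{l:rigid}. Take $\ell=\lceil\log_2(3/\zeta)\rceil$. Since $n\geq3$, we have $\ell\leq2\log_2(n/\zeta)$, and so $\ell'=m-K-\ell\geq6\log_2(n/\zeta)$. As $(3/4)^6<1/4$, the lemma fails with probability at most $\zeta/3+\zeta^2/2$. Adding \eqref{e:fail1} gives a total of at most $\zeta$.
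\end{IEEEproof}

\section{Conclusion and Future Work}\label{s:con}

For integer sensing matrices and sufficiently accurate data, a continuous prior on the nonzero entries makes efficient recovery as powerful as exhaustive search. In particular, Gaussian sparse signals can be recovered in polynomial time from the minimal number of Bernoulli measurements. The hard instances are confined to signals whose nonzero entries satisfy, exactly or nearly, an integer relation of height at most about $B^K$.

Two questions remain open. The first concerns the unrounded Gaussian matrices of \cite{WenZY20}. The measurements then satisfy no integer relation, and our method gives nothing. The second concerns noise. For Bernoulli matrices with $n$ polynomial in $K$ and $m$ a constant multiple of $K$, Theorem~\ref{t:bits} requires only $O(\log n)$ bits, while Algorithm~\ref{a:main} uses $O(K^2\log K)$. We do not know how much of this gap a polynomial-time decoder can close.

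\appendices

\section{Proof of Lemma \ref{l:gauss}}\label{a:gauss}

\begin{IEEEproof}
A Gaussian density with variance $\sigma^2$ is at most $1/(2\sigma)$, so it suffices to prove the second statement. Fix a nonzero $\q\in\ZZ^\Omega$ and an index $j$ with $q_j\neq0$. Given the other entries of $\x$, the inequality $|\q^\top\x_\Omega|\leq s$ confines $x_j$ to an interval of length at most $2s$. This has probability at most $s/\sigma$. There are at most $(2Q+1)^K\leq(3Q)^K$ vectors $\q$ with $\|\q\|_\infty\leq Q$, and a union bound completes the proof.
\end{IEEEproof}

\section{Proof of Corollary \ref{c:fourier}}\label{a:fourier}

\begin{IEEEproof}
Let $d=n-1$. The numbers $1,\omega,\ldots,\omega^{d-1}$ form a basis of $F=\mathbb Q(\omega)$ over $\mathbb Q$, and $\omega^d$ is minus their sum. Hence
\[
\omega^lA_{ij}=\sum_{k=0}^{d-1}A'_{(i,l),(j,k)}\,\omega^k,\qquad0\leq l<d,
\]
for a matrix $\A'$ with entries in $\{0,\pm1\}$. Put
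\[
x'_{(j,k)}=\operatorname{Re}(\omega^kx_j),\qquad y'_{(i,l)}=\operatorname{Re}(\omega^ly_i).
\]
Then $\y'=\A'\x'$. Almost surely the support of $\x'$ is $\Omega\times\{0,\ldots,d-1\}$, which has size at most $K'=Kd$. Let $Q'$ be given by \eqref{e:Q} for the parameters $K'$ and $B'=\lceil\sqrt{K'+1}\,\rceil$. From the data we can compute an integer vector that satisfies \eqref{e:z} for $\y'$ with step $4\eta$. We now verify \eqref{e:rank} and \eqref{e:cond} for this real system.

By Chebotar\"ev's theorem, every square submatrix of a Fourier matrix of prime order is nonsingular \cite{Tao05}. So for $|\cT|\leq K+1$, the map $\w\mapsto\A_{\cT}^\top\w$ from $F^m$ to $F^{\cT}$ is onto. Its matrix over $\mathbb Q$ is the transpose of the submatrix of $\A'$ with columns $\cT\times\{0,\ldots,d-1\}$. That submatrix therefore has full column rank, which gives \eqref{e:rank}.

Next let $\q$ be a nonzero integer vector, indexed by the support of $\x'$, with $\|\q\|_\infty\leq Q'$. Its inner product with $\x'$ is
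\[
\operatorname{Re}\sum_{j\in\Omega}\gamma_jx_j,\qquad\gamma_j=\sum_{k=0}^{d-1}q_{(j,k)}\omega^k.
\]
Some $\gamma_j$ is a nonzero algebraic integer. Its $d$ conjugates have modulus at most $dQ'$, and their product is a nonzero integer. Hence $|\gamma_j|\geq(dQ')^{-d}$, and the inner product is Gaussian with standard deviation at least $(dQ')^{-d}$. A union bound over $\q$ gives
\[
\PP\big(\psi_{\x'}(Q')\leq4\eta Q'\big)\leq4\eta Q'(3Q')^{K'}(dQ')^d.
\]
Since $\log Q'=O(Kn\log n)$, this is at most $\zeta$ for an $\eta$ of the stated size. Theorem~\ref{t:main} then returns the support of $\x'$, and with it $\Omega$.
\end{IEEEproof}

\section{Proof of Lemma \ref{l:cramer}}\label{a:cramer}

\begin{IEEEproof}
Pass to a minimal dependent set of rows. It has $k+1$ elements and rank $k$, for some $k\leq K$. If $k=0$, it is a zero row, and a coordinate vector works.

Otherwise choose $k$ columns that span the column space of these rows, and call the resulting $(k+1)\times k$ matrix $\C$. The signed $k\times k$ minors of $\C$ form a nonzero integer vector $\w$ with $\w^\top\C=\0$. It also annihilates the other columns, since they lie in $\col(\C)$. By the Cauchy--Binet formula, Hadamard's inequality and \eqref{e:B},
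\[
\|\w\|_2^2=\det(\C^\top\C)\leq B^{2k}\leq B^{2K}.
\]
Padding $\w$ with zeros completes the proof.
\end{IEEEproof}

\section{Proof of Lemma \ref{l:span}}\label{a:span}

\begin{IEEEproof}
We use the following property of LLL reduction \cite[Prop.~1.11]{LenLL82}. In a lattice of rank $k$, the first vector $\vv$ of a reduced basis satisfies $\|\vv\|_2^2\leq2^{k-1}\|\vv'\|_2^2$ for every nonzero lattice vector $\vv'$.

Put $R=\sqrt{K+2}\,2^{K/2}B^K$. Suppose that the rows of $\A_{\cI,\Omega}$ are independent at the start of step $i$, as they are initially. Then $|\cJ|\leq K+1$. We show that the test $\|\vv\|_2\leq R$ in line 4 succeeds exactly when the rows of $\A_{\cJ,\Omega}$ are dependent.

Suppose that they are dependent. Lemma~\ref{l:cramer} gives a nonzero $\w'\in\ZZ^{\cJ}$ with $\|\w'\|_2\leq B^K$ and $(\w')^\top\y_{\cJ}=0$. By \eqref{e:z},
\[
|(\w')^\top\z_{\cJ}|\leq\|\w'\|_1\leq\sqrt{K+1}\,B^K.
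\]
The lattice thus contains a nonzero vector of squared norm at most $(K+2)B^{2K}$. Its rank is at most $K+1$, so $\|\vv\|_2\leq R$.

Conversely, suppose that $\vv=(\w,\w^\top\z_{\cJ})$ satisfies $\|\vv\|_2\leq R$. Since $\vv\neq\0$, we have $\w\neq\0$. Put $\q=\A_{\cJ,\Omega}^\top\w$. By \eqref{e:B} and \eqref{e:Q}, $\|\q\|_\infty\leq BR\leq Q$. By \eqref{e:z},
\begin{align*}
|\q^\top\x_\Omega|=|\w^\top\y_{\cJ}|&\leq\eta\big(|\w^\top\z_{\cJ}|+\|\w\|_1\big)\\
&=\eta\|\vv\|_1\leq\eta\sqrt{K+2}\,R\leq Q\eta.
\end{align*}
Condition \eqref{e:cond} forces $\q=\0$. So the rows are dependent, and the row appended to $\W$ annihilates $\A_\Omega$. Moreover $w_i\neq0$, because the rows indexed by $\cI$ are independent.

By induction, the loop selects a basis of the row space of $\A_\Omega$. For each $i$ outside the final set $\cI$, the matrix $\W$ has one row that is supported in $\cI\cup\{i\}$ and is nonzero at $i$. These $m-|\cI|$ rows are independent and annihilate $\A_\Omega$, which has rank $|\cI|$. Hence $\ker\W=\col(\A_\Omega)$.
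\end{IEEEproof}

\section{Proof of Lemma \ref{l:rigid}}\label{a:rigid}

\begin{IEEEproof}
Each entry takes any given value with probability at most $1/2$. Apply Lemma~\ref{l:odl} to the successive columns of the first $K+\ell$ rows of $\C$. These rows have rank less than $K$ with probability at most $\sum_{k=0}^{K-1}2^{-(K+\ell-k)}\leq2^{-\ell}$. Condition on them and suppose that they have rank $K$. Choose a nonsingular $K\times K$ submatrix $\C_0$ from these rows, and let $\uu_1,\ldots,\uu_K$ be the columns of $\C_0^{-1}$.

Let $\bs E$ be diagonal with $\bs E\C=\C\bs G$ for some matrix $\bs G$. Let $\lambda_1,\ldots,\lambda_K$ be the entries of $\bs E$ on the rows of $\C_0$. Then $\bs G\uu_k=\lambda_k\uu_k$, and so $\bs E\C\uu_k=\lambda_k\C\uu_k$. Consequently, $\lambda_k=\lambda_l$ whenever some row $\bs c^\top$ of $\C$ satisfies
\begin{equation}\label{e:link}
(\bs c^\top\uu_k)(\bs c^\top\uu_l)\neq0.
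\end{equation}
Join $k$ and $l$ by an edge in that case. If this graph is connected, then $\bs G=\lambda\bs I$ for some $\lambda$. Since $\C$ has no zero row, $\bs E=\lambda\bs I$ as well. It remains to show that the graph is connected with the stated probability.

Call a pair $\{k,l\}$ exceptional if $\uu_k$ and $\uu_l$ have the same support and that support has two elements. Three independent vectors cannot share such a support, so the exceptional pairs are disjoint. For $K\geq3$, the complete graph stays connected after disjoint edges are removed. It is therefore enough to join all pairs that are not exceptional.

Fix such a pair and one of the last $\ell'$ rows $\bs c^\top$. Condition on the magnitudes of its entries, so that their signs $s_1,\ldots,s_K$ are independent and uniform. With $\alpha_i=|c_i|(\uu_k)_i$ and $\gamma_i=|c_i|(\uu_l)_i$, the product in \eqref{e:link} equals
\[
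\sum_i\alpha_i\gamma_i+\sum_{i<j}(\alpha_i\gamma_j+\alpha_j\gamma_i)s_is_j.
\]
Suppose that all coefficients of this polynomial vanish. If $\alpha_i\neq0=\gamma_i$ for some $i$, then every $\gamma_j$ is zero, which is impossible. By symmetry, the two vectors have the same support. On that support, the nonzero ratios $\gamma_i/\alpha_i$ are pairwise opposite, so there are at most two of them. The constant term rules out a support of size one. The pair would thus be exceptional, a contradiction.

A nonzero multilinear polynomial of degree at most two is nonzero on at least a quarter of the sign vectors. To see this, fix all variables outside a monomial of highest degree, and note that the remaining polynomial is still nonzero. So each of the last $\ell'$ rows independently satisfies \eqref{e:link} with probability at least $1/4$. A union bound over at most $\binom K2$ pairs completes the proof.
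\end{IEEEproof}

\end{document}
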